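# On the Complexity of Recognizing Uniformly Distributed Systems of Linear Inequalities and Neighborly Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Systems of linear inequalities that are uniformly distributed according to Gale have the largest minimal committees among systems of the same size in general position. They are dual to neighborly polytopes of even dimension. It is proved that, when the dimension is part of the input, recognizing such a system is coNP-complete, and so is deciding whether a polytope given by its rational vertices is neighborly. For every fixed $\varepsilon>0$, it is NP-hard to distinguish neighborly $d$-polytopes from those whose neighborliness is below $d/2-d^{1-\varepsilon}$. Unless FPT = W[1], the problem is not fixed-parameter tractable either in $d$ or in the number of vertices minus $d$. For systems in general position, it is also NP-hard to decide whether the known worst-case bound on the size of a committee can be improved at all.

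## INTRODUCTION

Khachai [1], developing a construction of Mazurov [2], gave a polynomial algorithm that finds a committee of at most $2\lceil k/(n-1)\rceil+1$ elements for any $2k+n-1$ linear inequalities in general position in $n$ unknowns. He showed that the algorithm is exact on systems that are uniformly distributed according to Gale [3]. To use this as a certificate of optimality, one must recognize such systems. By duality, this amounts to recognizing neighborly polytopes, which are the extremal objects of the upper bound theorem [4] and give optimal matrices for the recovery of sparse nonnegative vectors [5]. In this paper, the recognition problem is shown to be coNP-complete.

Several related problems are known to be hard: the minimal committee problem [6], the largest consistent subsystem problem [7, 8], and verification of the nullspace property [9]. There, a reduction is free to choose the threshold. Here the threshold has its extreme value, so every unsolvable source instance must become a configuration in which *each* spanned hyperplane halves the remaining vectors exactly. The universality theorem [10] concerns a different question, the realization of a prescribed combinatorial type.

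Two ideas are borrowed. Khachiyan [11] and Erickson [12] encoded sums of numbers by a modified moment curve in order to study degeneracy testing. Pairs of almost opposite vectors at separated scales occur in Padrol's construction of neighborly polytopes [13]. The new ingredient is an arrangement of such pairs in which uniform distribution can fail only at a solution of the encoded problem.

## PROBLEM OF RECOGNITION OF UNIFORM DISTRIBUTION

Let $\mathbb N_m=\{1,\dots,m\}$. Consider the system

$$(a_j,x)>0\quad(j\in\mathbb N_m),\qquad a_j\in\mathbb Q^n,\quad n\ge2,\quad m=2k+n-1,\tag{1}$$

where $k\ge1$. Denote by $J_<(x)$ the set of indices with $(a_j,x)<0$. A *committee* is a finite sequence of vectors such that each inequality is satisfied by more than half of them. Its least possible length is $q_{\min}$.

**Definition** [3]. System (1) is *uniformly distributed* if $|J_<(x)|\ge k$ for every nonzero $x\in\mathbb R^n$.

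Such a system is in *general position*, i.e., any $n$ of its vectors are linearly independent. For a system in general position, define the *excess* $t$ by requiring that its largest consistent subsystem have $k+n-1+t$ inequalities. The accuracy estimate in [1] is expressed through this number. The left-hand sides that vanish at $x\ne0$ can all be made positive by a small change of $x$. Therefore,

$$\min_{x\ne0}|J_<(x)|=k-t.\tag{2}$$

We always have $t\ge0$, and $t=0$ means uniform distribution. Put $q^*=2\lceil k/(n-1)\rceil+1$. The following facts are contained in [1].

**Theorem 1.** Let system (1) be in general position.

(1) For any set of at most $n-1$ inequalities, there are two vectors that both satisfy these inequalities and such that each remaining inequality is satisfied by at least one of them.

(2) A committee of at most $q^*$ elements can be found in polynomial time.

(3) If the system is uniformly distributed, then $q_{\min}=q^*$.

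A polytope is *$r$-neighborly* if any $r$ of its vertices form the vertex set of a proper face. Its *neighborliness* is the largest such $r$. A $d$-polytope is *neighborly* if it is $\lfloor d/2\rfloor$-neighborly. We study two problems.

**Problem UD.** Determine whether system (1) is uniformly distributed.

**Problem NB.** Determine whether a polytope given by its rational vertices is neighborly.

They are connected by Gale duality [3, 14].

**Lemma 1.** Let $p_1,\dots,p_m$ affinely span $\mathbb R^d$, and let $1\le r<m$. These points are the distinct vertices of an $r$-neighborly polytope if and only if every nonzero affine dependence among them has more than $r$ negative coefficients.

Suppose that system (1) is in general position and $k-t\ge2$. By linear programming, we can rescale the $a_j$ by positive factors so that their sum is zero. The vectors $((a_j,x))_{j\in\mathbb N_m}$ are then the affine dependences of $m$ rational points in general position in dimension $d=2k-2$. These points are computable in polynomial time. By (2) and Lemma 1, they span a simplicial polytope with $d+n+1$ vertices and neighborliness $d/2-t$. We call it the *Gale dual* of the system.

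**Lemma 2.** Let the $a_j$ be integer vectors with entries of absolute value at most $W\ge1$. Put
$$\Theta=(mW)^{4n^2},\qquad a_j'=\Theta a_j+(1,j,\dots,j^{n-1}).$$
The new system is in general position, consistent subsystems remain consistent, and $\min_{x\ne0}|J_<(x)|$ does not decrease.

**Proof.** Modulo $\Theta$, each maximal minor of the new system equals a Vandermonde determinant whose absolute value lies strictly between $0$ and $\Theta$. This gives general position.

Put $C=n\cdot n!\,W^n$, so that $\Theta>Cnm^n$. By Cramer's rule, a consistent subsystem has a solution with $(a_j,x)\ge1$ and $\|x\|_\infty\le C$. This vector also solves the perturbed subsystem.

Finally, suppose that no $x\ne0$ satisfies $(a_j,x)\ge0$ for all $j\in I$. Then the vectors $a_j$, $j\in I$, positively span $\mathbb R^n$. Each signed unit vector is a nonnegative combination of them with coefficient sum at most $C$. Hence, if $\|x\|_\infty=1$, some $j\in I$ has $(a_j,x)\le-1/C$, and then $(a'_j,x)<0$. □

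Our reductions start from the following problem.

**Problem ZC.** Given nonempty finite sets $S_1,\dots,S_N\subset\mathbb Z$, determine whether there is a *zero choice*, i.e., elements $s_c\in S_c$ with $\sum_c s_c=0$.

We write $\sigma=\sum_c|S_c|$. For $S_c=\{-w_c,w_c\}$ with $w_c>0$, this is the NP-complete partition problem [15]. Problem ZC is also W[1]-hard with parameter $N$. Indeed, it is W[1]-hard to decide whether $N$ closed neighborhoods partition the vertex set of a graph [16]. Encode the neighborhoods by numbers with digits 0 and 1 in base $N+1$, take $N$ copies of this list, and subtract the code of the whole vertex set from every entry of the first copy.

## REDUCTION ALGORITHM

The input consists of an instance of ZC and natural numbers $t,n,k$ such that

$$n\ge\max\{2,tN\},\qquad k>t(\sigma+2).\tag{3}$$

**Step 1.** Set $m=2k+n-1$ and
$$h=n+t-1,\quad A=1+\max_{s\in\bigcup S_c}|s|,\quad B=4hA,\quad H=16h,\quad \delta=\frac1{4N},\quad \beta=\sum_{c=1}^NB^{2c}.$$
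Call the numbers $G_c=B^{2c+1}$, $0\le c\le N$, *guards*. The *windows of level $c$* are the intervals
$$[B^{2c}+s-\delta,\;B^{2c}+s+\delta]\quad(s\in S_c).$$
They are disjoint and lie between $G_{c-1}$ and $G_c$. Let $V$ consist of the guards and the ends of the windows, so that $|V|=2\sigma+N+1$.

**Step 2.** Form $m-t$ *nodes* on the real line:

- the half-integers $\frac12,\frac32,\dots,t+\frac12$;
- the points $g+1/(Hv)$, where $g\in\mathbb N_t$ and $v\in V$;
- as many *tail nodes* $t+1,t+2,\dots$ as are needed.

The number of tail nodes is

$$(h-tN)+2\bigl(k-t(\sigma+2)\bigr)-1,\tag{4}$$

which is positive by (3). Number all nodes increasingly as $\xi_0,\dots,\xi_{m-t-1}$. For $g\in\mathbb N_t$, put $e_g=(-1)^j$, where $\xi_j=g-\frac12$.

**Step 3.** Let $X$ be the space of real polynomials $P$ of degree at most $h$ such that

$$P'(g)+H\beta P(g)=0\quad(g\in\mathbb N_t).\tag{5}$$

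Since $h\ge2t-1$, these conditions are independent by Hermite interpolation, and $\dim X=n$. Consider the following $m$ linear inequalities on $X$:

$$(-1)^jP(\xi_j)>0\quad(0\le j<m-t),\qquad e_gP(g)>0\quad(g\in\mathbb N_t).\tag{6}$$

**Step 4.** Write (6) in a rational basis of $X$, clear denominators, and apply Lemma 2.

To explain the construction, put $v_g(r)=1/(H(r-g))$. If $P(g)\ne0$, condition (5) says that

$$\sum_r v_g(r)=\beta,\tag{7}$$

where the sum is over the complex roots of $P$ with multiplicities. A polynomial that satisfies too many inequalities will be forced to place one value $v_g(r)$ in a window of each level, for some $g$. Equality (7) will then give a zero choice.

## CORRECTNESS AND COMPLEXITY ESTIMATES

**Theorem 2.** Under conditions (3), the algorithm runs in time polynomial in $n$, $k$, and the length of the ZC instance. It returns a system (1) in general position with the following properties.

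(1) If there is no zero choice, the system is uniformly distributed.

(2) If there is a zero choice, its excess is exactly $t$.

**Proof.** All numbers in the construction have polynomial length, which gives the time bound. By (2) and Lemma 2, it suffices to prove three statements about system (6):

(i) every nonzero $P\in X$ makes at least $k-t$ left-hand sides negative;

(ii) if there is no zero choice, it makes at least $k$ of them negative;

(iii) if there is a zero choice, some $P\in X$ satisfies all but $k-t$ inequalities.

(i) Let $b$ be the number of negative left-hand sides. If $P$ vanishes at a node, move the roots at this node slightly off it, choosing the side for the last one so that the inequality at this node becomes satisfied. For sufficiently small moves, $b$ does not change. We keep the notation $P$ for the resulting polynomial. It is nonzero at every node, and for each $g$, either $g$ is a multiple root or (7) holds with an error of at most $1/8$.

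Let $\eta_j=1$ if the inequality at $\xi_j$ is satisfied and $\eta_j=-1$ otherwise; we call the node itself *satisfied* or *violated*. Let $\chi_g=-1$ if $e_gP(g)<0$ and $\chi_g=1$ otherwise. For each *gap* $[\xi_j,\xi_{j+1})$, let $\rho_j$ count the complex roots, with multiplicities, whose real parts lie in it. Define the *loss* of the gap as

$$\lambda_j=\rho_j-\frac{\eta_j+\eta_{j+1}}2.$$

The polynomial has opposite signs at the ends of the gap exactly when $\eta_j=\eta_{j+1}$, and nonreal roots come in conjugate pairs. Hence $\lambda_j$ is a nonnegative even integer. Moreover,

$(*)$ a gap with zero loss either has $\rho_j=0$ and exactly one satisfied end, or has a single root, which is real and simple, and two satisfied ends.

Since $\sum_j\rho_j\le h$, we obtain

$$m-2b=\sum_j\eta_j+\sum_g\chi_g\le h+1-\sum_j\lambda_j+\sum_g\chi_g.\tag{8}$$

The right-hand side is at most $h+1+t=n+2t$. Thus $2b\ge2k-2t-1$, which proves (i).

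(ii) Call the gaps contained in $[g-\frac12,g+\frac12)$ the *$g$th block*. We show that if $\chi_g=1$ and all gaps of this block have zero loss, then a zero choice exists.

Call a root *local* if its real part lies in the block. By $(*)$, the local roots are real and simple. In particular, $g$ is not a multiple root, so $e_gP(g)>0$. Each nonlocal root has $|v_g(r)|\le2/H=1/(8h)$. Therefore,

$$\Bigl|\sum_{r\ \mathrm{local}}v_g(r)-\beta\Bigr|\le\frac14.\tag{9}$$

We refer to $v_g(r)$ as the *value* of $r$, and identify the interior nodes of the block with their values in $V$. Moving to the right from $g$, we meet them in decreasing order of value. The choice of $B$ gives $NA+1\le B/2$ and

$$\sum_{i=1}^{c-1}B^{2i}+\frac B2<G_{c-1},\qquad hG_{c-1}<B^{2c}-\frac B2\qquad(1\le c\le N+1).\tag{10}$$

The first gap of the block contains $g$. Suppose it contains a root. By $(*)$, the node $g-\frac12$ is satisfied, so $P$ has the same sign there as at $g$. The root therefore lies to the right of $g$, and its value exceeds $G_N$. All other local roots have positive values. This contradicts (9) and (10).

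Thus the first gap has no root. Consequently, all local roots have values in $(0,G_N)$, the node $g-\frac12$ is satisfied, and $G_N$ is violated.

We now prove the following statement by downward induction on $c=N,\dots,0$: *the guard $G_c$ is violated, and the local roots with values above $G_c$ consist of one root in a window of each of the levels $c+1,\dots,N$.* The case $c=N$ has just been established.

Assume the statement for some $c\ge1$. By (9), the sum of the values of the remaining local roots differs from $\sum_{i=1}^cB^{2i}$ by at most $B/2$. By the second inequality in (10), at least one of these values exceeds $G_{c-1}$. Take the largest.

Between $G_c$ and this root, the nodes are alternately violated and satisfied. The satisfied ones are precisely the upper ends of windows. By $(*)$, the root must lie in a window of level $c$. After removing it, the remaining sum is at most
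$$\sum_{i=1}^{c-1}B^{2i}+\frac B2<G_{c-1}.$$
Hence no other root lies between $G_c$ and $G_{c-1}$. Of the $2|S_c|+1$ gaps between these guards, exactly $2|S_c|$ have no root and so change the status of the node. It follows that $G_{c-1}$ is violated. This completes the induction.

The last gap of the block has the violated end $G_0$ and contains no root. Thus there are exactly $N$ local roots, with values within $\delta$ of $B^{2c}+s_c$ for some $s_c\in S_c$. By (9),
$$\Bigl|\sum_c s_c\Bigr|\le N\delta+\frac14=\frac12,$$
so this is a zero choice.

If no zero choice exists, each block therefore has either $\chi_g=-1$ or total loss at least 2. In both cases, it contributes at most $-1$ to $\sum_g\chi_g-\sum_j\lambda_j$. Now (8) gives $m-2b\le h+1-t=n$, whence $b\ge k$.

(iii) Let $(s_c)$ be a zero choice. Put roots at the midpoints of the first $h-tN$ gaps to the right of $t+\frac12$. In each block $g$, put $N$ roots with values
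$$B^{2c}+s_c+\theta_g\quad(c\in\mathbb N_N),\qquad|\theta_g|\le\frac1{8N}.$$
Equality (7) takes the form $N\theta_g+F_g(\theta)=0$. Here $F_g$ is the contribution of the nonlocal roots; it is continuous, and $|F_g|\le1/8$. The map $\theta\mapsto-F(\theta)/N$ takes the cube of admissible $\theta$ into itself. By Brouwer's theorem, it has a fixed point, which gives a polynomial $P\in X$.

Choose the sign of $P$ so that $\xi_0$ is satisfied. Following the nodes from left to right, we find that every half-integer node is satisfied, and so is every inequality $e_gP(g)>0$. The violated nodes of a block are its $N+1$ guards and one end of each of its $\sigma-N$ unused windows. By (4), exactly $k-t(\sigma+2)$ tail nodes are violated. The total is
$$t(\sigma+1)+k-t(\sigma+2)=k-t.\qquad\square$$

**Theorem 3.** Fix $0<\varepsilon<1$.

(1) Problems UD and NB are coNP-complete.

(2) Problem NB remains coNP-hard for simplicial $(d/2-1)$-neighborly polytopes of even dimension $d$ with $m$ vertices. This holds under either of the additional restrictions $m\le d+d^\varepsilon$ and $d\le m^\varepsilon$.

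(3) It is NP-hard to distinguish neighborly $d$-polytopes from $d$-polytopes of neighborliness less than $d/2-d^{1-\varepsilon}$.

**Proof.** A negative answer to UD is certified by $n$ dependent vectors or by a consistent subsystem of $k+n$ inequalities. A negative answer to NB is certified by $\lfloor d/2\rfloor$ vertices that do not form a face. Linear programming verifies these certificates, so both problems belong to coNP.

Apply Theorem 2 with $t=1$ to an instance of the partition problem, and pass to the Gale dual. This proves (1). Conditions (3) allow us to increase $n$ and $k$ independently. Taking one of them to be a sufficiently large fixed power of $N$ proves (2).

For (3), take
$$t=(4N+4)^{\lceil1/\varepsilon\rceil},\qquad n=tN,\qquad k=t(2N+2)+1.$$
Then $d=(4N+4)t$ and $t>d^{1-\varepsilon}$. The Gale dual has neighborliness $d/2-t$ if a partition exists and $d/2$ otherwise. □

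**Corollary.** Unless NP = coNP, neither uniform distribution nor neighborliness admits certificates of polynomial length that can be verified in polynomial time.

**Remark.** A matrix determines every nonnegative vector with at most $r$ nonzero entries uniquely among all nonnegative vectors if and only if each nonzero vector in its kernel has more than $r$ negative entries (cf. [5]). With more than $2r$ columns, this requires at least $2r+1$ rows. By Lemma 1 and Theorem 3, verifying this property is coNP-complete for matrices with exactly $2r+1$ rows.

## CONSEQUENCES FOR MINIMAL COMMITTEES

It is known that $q_{\min}$ is hard to compute [6]. We can now show that it is hard even to determine whether $q_{\min}$ has its largest possible value.

**Theorem 4.** Among systems (1) in general position, it is NP-hard to distinguish uniformly distributed systems, for which $q_{\min}=q^*$, from each of the following classes:

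(1) systems with $q_{\min}\le q^*-2$, where $q^*$ is any prescribed odd constant not less than 5;

(2) systems with $q_{\min}\le q^*-(q^*)^{1-\varepsilon}$, where $0<\varepsilon<1$ is fixed and $q^*$ is allowed to grow.

**Proof.** We use the committee construction of [1, 2]. Say that a pair of vectors *repairs* a set of inequalities if both vectors satisfy this set and each other inequality is satisfied by at least one of them. A vector, together with pairs that repair all the inequalities it violates, forms a committee.

(1) Let the prescribed number be $2l+3$. Apply Theorem 2 with $t=1$, $n=\sigma+3$, and $k=l(n-1)+1$. Then $q^*=2l+3$. If a zero choice exists, some vector violates only $l(n-1)$ inequalities. By Theorem 1, they can be repaired by $l$ pairs.

(2) Take a partition instance $w_1,\dots,w_N$ with $N\ge5$. Put $M=1+2\sum_cw_c$ and $R=(10N)^{\lceil1/\varepsilon\rceil}$, and define
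$$S_c=\{\pm w_c+iM:0\le i<R\}\quad(c<N),$$
$$S_N=\{\pm w_N-(N-1)iM:0\le i<R\}.$$
Reduction modulo $M$ shows that a zero choice exists exactly when a partition does. Apply the algorithm with $t=1$, $n=N$, and $k=2RN+3$.

Suppose a partition exists. For each $i$, this partition and its negative give two zero choices. The resulting $2R$ choices use pairwise different windows. For each choice, let $P$ be the polynomial constructed in (iii). Since $h=N$, it has no nonlocal roots, and its roots lie at the centers of the windows.

Obtain $Q$ from $P$ by decreasing the values of its roots of levels $c<N$ by $2\delta$ and increasing the last value by $2(N-1)\delta$. Give $Q$ the sign of $P$ at the point 1. By (7), $Q\in X$. Each root crosses exactly one node. Hence $(P,-Q)$ repairs $N$ inequalities: those at the lower ends of the chosen windows for $c<N$, and the one at the upper end for $c=N$.

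Start with one of the two polynomials for $i=0$. It violates $k-1=2RN+2$ inequalities. These include the lower ends of the windows above its own and the upper ends of the windows below its own. Thus the $2R-2$ pairs with $i\ge1$ repair $(2R-2)N$ distinct violations. By Lemma 2, each vector used so far can be replaced by a solution of the same subsystem after Step 4.

The remaining $2N+2\le3(N-1)$ violations require at most three pairs. Therefore, $q_{\min}\le4R+3$. On the other hand,
$$4R+\frac{4R}N+1\le q^*\le6R.$$
It follows that $q^*-q_{\min}\ge4R/N-2\ge(q^*)^{1-\varepsilon}$. □

**Corollary.** Unless P = NP, no polynomial algorithm for systems in general position finds a committee of fewer than $q^*$ elements whenever one exists.

## POLYTOPES OF SMALL DIMENSION OR WITH FEW VERTICES

Exhaustive search solves UD in time $m^{O(\min\{n,k\})}$ times a polynomial in the input length. The next theorem shows that neither parameter can be removed from the exponent unless FPT = W[1]. The parameter $k$ requires a separate construction, since every window increases $k$.

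**Theorem 5.** The complement of UD is W[1]-hard with parameter $n$, and also with parameter $k$. The complement of NB for $d$-polytopes with $m$ vertices is W[1]-hard with parameter $m-d$, and also with parameter $d$.

**Proof.** For the parameters $n$ and $m-d=n+1$, apply Theorem 2 with $t=1$, $n=\max\{2,N\}$, and $k=\sigma+3$.

For the other two parameters, we may assume $\sigma>N$. We construct a polytope of dimension $d=4N$ that is neighborly if and only if there is no zero choice. A basis of its affine dependences then gives a system (1) with $k=2N+1$, which by Lemma 1 is uniformly distributed under the same condition.

*Construction.* Put $D=4N+1$. The points are distributed among *places* $1,\dots,2N+1$. Each point carries integers $\psi_0,\dots,\psi_{D-1}$, where $\psi_0=1$ and unspecified numbers are zero.

- Place 1 contains two points, with $\psi_1=-1$ and $\psi_1=1$, in this order.
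- Each even place contains one point.
- Place $2c+1$ contains $\ell=|S_c|+2$ points. Let $\alpha_2<\dots<\alpha_{\ell-1}$ be the numbers $2s$, $s\in S_c$, and put $\alpha_1=\alpha_2-1$ and $\alpha_\ell=\alpha_{\ell-1}+1$. With $z=K^j$, the $j$th point has
$$\psi_1=z^2,\qquad\psi_2=-z,\qquad\psi_3=-\alpha_jz,\qquad\psi_u=z^u\quad(u\ge4).$$

Here $K=32\,D!\,A'$, where $A'$ is the largest $|\alpha_j|$ over all places.

Define *nominal multiplicities* by $r_i^*=3$ for odd $i\ge3$ and $r_i^*=1$ otherwise. Their sum is $D$. Put
$$y_i=(D+1)^i,\qquad y^*=\sum_ir_i^*y_i,\qquad\gamma(y)=(1,y,\dots,y^{D-2},\,y^D-y^*y^{D-1}).$$
A point at place $i$ has homogeneous coordinates

$$p=\sum_{u=0}^{D-1}\omega^u\psi_u\frac{\gamma^{(u)}(y_i)}{u!}.\tag{11}$$

Its first coordinate is 1. Order the points by place, and within each place as above.

Every minor of the matrix of points is a polynomial in $\omega$ with integer coefficients. These coefficients have an explicit bound $C$ of polynomial length. Take $\omega=1/(2C+2)$. The sign of each minor is then the sign of its lowest nonzero coefficient.

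*Determinants within a place.* For $r\le D$ ordered points of one place, let $\Delta_r$ be the determinant with columns $\psi_0,\dots,\psi_{r-1}$, and put $\Delta_0=1$. We claim that $\Delta_r>0$.

This is immediate for $r\le2$. For $r=3$, it is the Vandermonde determinant with columns $1,z,z^2$. For $r\ge4$ and points $j_1<\dots<j_r$, it equals the determinant with columns
$$1,\ z,\ \alpha z,\ z^2,\ z^4,\ \dots,\ z^{r-1}.$$
By the rearrangement inequality, exactly two terms of this determinant contain the highest power of $K$. Their total coefficient is $\alpha_{j_3}-\alpha_{j_2}\ge1$. They dominate the other terms because $K>D!A'$.

For three points, we also need the estimate

$$\left|\frac{\det(\psi_0,\psi_1,\psi_3)}{\Delta_3}-\alpha_{j_2}\right|
=\frac{|\det(1,(\alpha-\alpha_{j_2})z,z^2)|}{\det(1,z,z^2)}\le\frac{16A'}K<\frac1{2N}.\tag{12}$$

Indeed, with $e=j_2+2j_3$, the denominator is at least $K^e/2$. The numerator has four nonzero terms, each of absolute value at most $2A'K^{e-1}$.

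*A criterion for neighborliness.* Let $\bar p$ denote $p$ without its last coordinate. Consider $D-1$ ordered points, with $r_i$ of them at place $i$. Expand their determinant using (11). In its lowest term, place $i$ contributes the derivatives of orders $0,\dots,r_i-1$. By the confluent Vandermonde formula, the lowest coefficient of the determinant of the vectors $\bar p$ is

$$U=\prod_i\Delta_{r_i}\prod_{i<i'}(y_{i'}-y_i)^{r_ir_{i'}}>0.\tag{13}$$

Hence every minimal dependence among the $\bar p$ is supported on a set $T$ of $D$ points and has alternating signs. Let $E(T)$ be the set of the $2N$ points in even positions of $T$. Let $w_T$ be the dependence given by the signed minors that is negative on $E(T)$. Pairing $w_T$ with the omitted last coordinates gives $\det(p_T)$.

Every nonzero dependence is a sum of minimal dependences whose signs agree with its own. It therefore has at least $2N$ negative entries; in particular, all the points $p$ are vertices. If it has exactly $2N$ negative entries, it is a positive combination of vectors $w_T$ with a common set $E(T)$. Conversely, any such combination has exactly $2N$ negative entries. It is a dependence among the $p$ precisely when the same combination of the numbers $\det(p_T)$ vanishes. By Lemma 1, the polytope fails to be neighborly if and only if there are $T,T'$ with

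$$E(T)=E(T'),\qquad\det(p_T)\det(p_{T'})\le0.\tag{14}$$

*Signs of the determinants.* We use the classical identity
$$\det\bigl(\gamma(x_1),\dots,\gamma(x_D)\bigr)=\Bigl(\sum_jx_j-y^*\Bigr)\prod_{j<j'}(x_{j'}-x_j).$$
Let $T$ have multiplicities $r_i$, and define $U$ by (13) for this set. The confluent form of the identity shows that the coefficient of the lowest possible power of $\omega$ in $\det(p_T)$ is

$$U\cdot\Bigl(\sum_ir_iy_i-y^*\Bigr).\tag{15}$$

List the places of the points of $T$ from the top as $\tau_1\ge\dots\ge\tau_D$. Since $D$ is odd, $E(T)$ still occupies the even positions. The nominal list is
$$\tau^*=(2N+1,\,2N+1,\,2N+1,\,2N,\,\dots,\,3,3,3,2,1).$$
Because the $y_i$ are powers of $D+1$, the sign of (15) is given by the lexicographic comparison of $\tau$ with $\tau^*$. We show that this comparison depends only on $E(T)$.

The even positions of $\tau^*$ contain the consecutive places $2N+1,2N,\dots,2$, and each even place has only one point. Thus, if the lists agree in the even positions up to $2u-2$, they agree in all positions up to $2u-2$, and $\tau_{2u-1}\le\tau^*_{2u-1}$.

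Suppose their first disagreement in an even position occurs at $2u$. If $\tau_{2u}<\tau^*_{2u}$, then $\tau$ is lexicographically smaller. If $\tau_{2u}>\tau^*_{2u}$, then $u>1$ and $\tau_{2u-2}=\tau_{2u-1}=\tau_{2u}$. This common place is odd and equals $\tau^*_{2u-1}$, so $\tau$ is lexicographically larger. Finally, if all even positions agree, then $\tau=\tau^*$. Consequently, (14) can hold only if both $T$ and $T'$ have the nominal multiplicities.

For such $T$, expression (15) vanishes. The next coefficient is obtained by raising the highest derivative order at one place $i$ from $r_i-1$ to $r_i$. The resulting determinant of the vectors $\gamma^{(u)}(y_i)/u!$ is $1/r_i$ times the derivative of the original one with respect to $y_i$, with $y^*$ held fixed. At the nominal multiplicities, it therefore equals $\prod_{i<i'}(y_{i'}-y_i)^{r_ir_{i'}}$.

The middle one of the three chosen points at place $2c+1$ has $\alpha=2s_c$ for some $s_c\in S_c$. The choice $(s_c)$ is determined by $E(T)$, and every choice occurs. By (12), the next coefficient equals
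$$U\cdot\Bigl(2\sum_cs_c\pm1+\theta\Bigr),\qquad|\theta|<\frac12.$$
The term $\pm1$ is determined by the point chosen at place 1, which does not belong to $E(T)$. If $\sum_cs_c\ne0$, the sign of the determinant is fixed by $E(T)$. If $\sum_cs_c=0$, both signs occur. Thus (14) holds exactly when a zero choice exists. □

## CONCLUSIONS

Recognizing the uniformly distributed systems, on which the algorithm of [1] is exact, is coNP-complete. The same is true of neighborly polytopes. For them, the hardness persists with an additive gap of $d^{1-\varepsilon}$, and parameterized hardness holds both in the dimension and in the number of vertices minus the dimension. For committees, it is NP-hard to detect whether the worst-case bound can be improved.

The reductions use coefficients of polynomial bit length, so hardness for polynomially bounded coefficients is not established. It also remains open whether neighborly $d$-polytopes can be distinguished in polynomial time from those of neighborliness at most $cd$, for a fixed $0<c<1/2$.
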